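# Sampled Wasserstein Distributionally Robust Control over Long Horizons: Threshold, Metastability, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed discount rate $\rho$, sampled robust control with $W_r$ ambiguity converges to a deterministic differential game as the step $\Delta$ vanishes. We determine how fast $\rho$ may decrease with $\Delta$. For periodic models in which the disturbance acts in every direction and enters with growth $|w|^q$, $0<q<r$, the fluid approximation is valid throughout the class if and only if $\Delta^{r/q-1}/\rho\to0$. For bounded drifts the condition is $\Delta\log(1/\rho)\to0$. Errors are measured in the Lévy distance with respect to the ambiguity radius, and no controllability or stability is assumed. In this distance the normalized game value approaches its long-run limit at the optimal rate $\rho^{1/(d+1)}$. For additive disturbances we identify the limit of the sampled values for every limit $\kappa\in[0,\infty]$ of $\Delta^{r-1}/\rho$. As $\kappa$ grows, it rises from the long-run value of the game to the long-run value of the worst initial state. A scalar model gives the transition in closed form.

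## 1 Introduction

A sampled control problem with discount rate $\rho$ looks ahead over a time of order $1/\rho$. Gim, Yang, and Kim [11] proved that, for fixed $\rho$, the sampled Wasserstein robust value converges to the value of a differential game with averaged drift. We ask for how long this replacement is legitimate, and what describes the sampled problem on longer horizons.

Trajectory estimates say little about this. With state Lipschitz constant $L$, errors may grow like $e^{Lt}$, which suggests a horizon of order $\log(1/\Delta)$. The stability bound of [11, Thm. 6.6] likewise requires a discount rate above the drift's Lipschitz constant. However, a slightly larger ball lets the adversary cancel small state errors before they grow. We therefore treat normalized values as nondecreasing functions of the radius and compare them in the Lévy distance.

There are three main results. *The discount-uniform fluid limit* (Theorem 3.2) bounds the distance between the sampled and relaxed values by a constant times
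$$
\Big(\Delta\log\frac1{\rho\Delta}\Big)^{1/2}+\Big(\frac{\Delta^{s-1}}{\rho}\Big)^{1/(s+1)},\qquad s=\frac rq .
$$
Both the threshold $\rho\asymp\Delta^{s-1}$ and the exponent $1/(s+1)$ are optimal. *The vanishing discount rate* (Theorem 4.2) for the relaxed game is $\rho^{1/(d+1)}$, which is optimal in every state dimension $d$. *The metastable limit* (Theorem 5.3) describes additive models at and beyond the threshold. There the adversary divides its transport budget between drift and rare jumps, which the relaxed game does not see.

Correcting errors with spare control authority is the idea of extremal aiming [14]. We combine it with doubling of variables and a truncation in the manner of Fuk and Nagaev [10]. The vanishing discount argument places a finite game between two disturbance levels, as Liu [15] did for temporal-logic specifications in discrete time. It then uses a bound linear in the number of states, as in Zwick and Paterson [20]. Excluding countably many control ranges is familiar from the theory of chain control sets [6]. Jumps are compared by the usual translation argument for integro-differential equations [18].

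The Wasserstein scaling limits in [3, 9, 11, 16] keep the horizon or discount fixed. Long-run values of deterministic problems have been obtained under controllability [1], through control sets and chain controllability [12], and under nonexpansivity [5, 17]. For one player, Cannarsa et al. [4] prove the rate $O(\rho)$ when an auxiliary Hamilton–Jacobi system is solvable, and give an example with rate $\sqrt\rho$. Our rate needs none of these hypotheses, but it uses a weaker distance and a nondegenerate disturbance. Polynomial metastable time scales are known for uncontrolled systems with heavy-tailed noise [13], in contrast to the exponential scales of [8]. Here the adversary creates the tails, even when the nominal law is a point mass.

Section 2 fixes the model, and Sections 3–5 prove the three results. Section 6 shows that they are sharp, and Section 7 discusses the hypotheses.

## 2 Model and Standing Assumptions

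### 2.1 Sampled and Relaxed Values

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions. Let $U\subset\mathbb R^m$ be compact, $W\subset\mathbb R^\ell$ closed, $r\ge1$, and $\nu\in\mathcal P_r(W)$. Radii range over an interval $I=[\theta_0,\theta_1]$ with $0<\theta_0<\theta_1$. Set
$$
\mathcal D_\theta(\nu)=\{\mu:W_r(\mu,\nu)\le\theta\},\qquad F(x,u,\mu)=\int f(x,u,w)\,\mu(dw).
$$
The symbol $\operatorname{val}_\theta$ denotes either $\inf_{u\in U}\sup_{\mu\in\mathcal D_\theta(\nu)}$ or the reversed order. The choice is arbitrary and fixed. The Hamiltonian is
$$
H_\theta(x,p)=\operatorname{val}_\theta\{c(x,u)+p\cdot F(x,u,\mu)\}.
$$

**Assumption 2.1** (Standing hypotheses).

- **(A1)** The map $f$ is continuous and periodic in $x$. For some $q\in[0,r)$, both $|f(x,u,w)|$ and the Lipschitz constant of $f(\cdot,u,w)$ are at most $C_f(1+|w|^q)$.
- **(A2)** The cost $c:\mathbb T^d\times U\to[0,1]$ is continuous, and Lipschitz in $x$ uniformly in $u$.
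- **(A3)** There is $\gamma>0$ such that $H_{\theta'}(x,p)\ge H_\theta(x,p)+\gamma(\theta'-\theta)|p|$ for $\theta\le\theta'$ in $I$.

Let $L\ge1$ be a common state Lipschitz constant of $c$ and $F$ for $\mu\in\mathcal D_{\theta_1}(\nu)$. Then
$$
|H_\theta(x,p)-H_\theta(y,p)|\le L(1+|p|)|x-y|. \tag{2.1}
$$
For $q>0$ put $s=r/q>1$. The moments $\int|f|^s\,d\mu$ are then uniformly bounded. Unless stated otherwise, $C$ depends only on $d,r,q,I,C_f,L,\gamma$ and the $r$-th moment of $\nu$. Throughout, $0<\rho\le1$ and $0<\Delta\le\frac12$.

The relaxed value $V_{\rho,\theta}$ is the viscosity solution of $\rho V=H_\theta(x,DV)$. The sampled value $\tilde v=\tilde v_{\Delta,\rho,\theta}$ solves
$$
\tilde v(x)=\operatorname{val}_\theta\Big\{\Delta c(x,u)+e^{-\rho\Delta}\int\tilde v(x+\Delta f(x,u,w))\,\mu(dw)\Big\}.
$$
By [11, Sect. 3 and Thm. 4.3], both exist and are unique among bounded uniformly continuous functions. They are periodic, and they increase with the ambiguity set.

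In proofs we use $v=e^{-\rho\Delta}\tilde v$ and $\rho_\Delta=(e^{\rho\Delta}-1)/\Delta$. These satisfy
$$
\rho_\Delta v(x)=\operatorname{val}_\theta\Big\{c(x,u)+\frac1\Delta\int[v(x+\Delta f)-v(x)]\,d\mu\Big\}. \tag{2.2}
$$
Evaluating at the extrema of $v$ gives $0\le\rho_\Delta v\le1$. Consequently,
$$
0\le\rho v\le\rho_\Delta v\le\rho\tilde v\le\rho v+\rho\Delta. \tag{2.3}
$$

### 2.2 A Verifiable Nondegeneracy Condition

Condition (A3) says that enlarging the ball helps the adversary in every direction. It does not imply that either player can steer the state.

**Lemma 2.2.** *Under (A1)–(A2), each of the following implies (A3).*

1. *$W=\mathbb R^\ell$ and $f=f_0(x,u)+G(x)w$, where $|G(x)^{\mathsf T}p|\ge\gamma|p|$.*
2. *There are $\eta>0$ and a bounded set $W_0\subset W$ with the following property. For each $x$ and unit vector $p$, some $w_*\in W_0$ satisfies $p\cdot f(x,u,w_*)\ge p\cdot F(x,u,\mu)+\eta$ for all $u\in U$ and $\mu\in\mathcal D_{\theta_1}(\nu)$.*

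*Proof.* Let $\mu\in\mathcal D_\theta(\nu)$ and $p\ne0$. In the first case, translate $\mu$ by $\theta'-\theta$ in the direction of $G(x)^{\mathsf T}p$.

In the second case, let $K\ge\theta_1^r$ bound $\int|w-w_*|^r\,d\nu$ on $W_0$, and put $t=(\theta'^r-\theta^r)/K$. Then $(1-t)\mu+t\delta_{w_*}\in\mathcal D_{\theta'}(\nu)$. This law increases $p\cdot F$ by at least $t\eta|p|$, and $t\ge\theta_0^{r-1}(\theta'-\theta)/K$.

Neither modification depends on $u$, so both orders are covered. ∎

The second case includes the scalar drift $f_0(x,u)+\tanh w$, since Markov's inequality gives $\sup_\mu|\int\tanh w\,d\mu|<1$.

### 2.3 The Lévy Distance

For bounded nondecreasing functions $g,h$ on $I$, let $d_{\mathrm L}(g,h)$ be the infimum of all $\varepsilon>0$ such that
$$
g(\theta)\le h(\theta+\varepsilon)+\varepsilon,\qquad h(\theta)\le g(\theta+\varepsilon)+\varepsilon\qquad\text{whenever }\theta,\theta+\varepsilon\in I.
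$$
This is a pseudometric bounded by $\theta_1-\theta_0$. Convergence in $d_{\mathrm L}$ is equivalent to convergence at every interior continuity point of the limit. For functions of $(\theta,x)$, write
$$
\mathbf d(g,h)=\sup_x d_{\mathrm L}\big(g(\cdot,x),h(\cdot,x)\big).
$$
Inside $\mathbf d$ we omit the subscript $\theta$ from the values.

### 2.4 Differential Games

Let $A,B$ be compact metric spaces. Let $\mathsf F:\mathbb T^d\times A\times B\to\mathbb R^d$ and $\mathsf c:\mathbb T^d\times A\times B\to[0,1]$ be continuous and $L$-Lipschitz in $x$. We call
$$
\mathsf H(x,p)=\inf_a\sup_b\{\mathsf c+p\cdot\mathsf F\},
$$
or the same expression in the reversed order, a *game Hamiltonian with constant $L$*.

Put $\operatorname{Val}=\sup_\beta\inf_{a(\cdot)}$ in the first case and $\operatorname{Val}=\inf_\alpha\sup_{b(\cdot)}$ in the second, where $\alpha,\beta$ are nonanticipative strategies. With $\dot X=\mathsf F$ and $X_0=x$, define
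$$
P^\rho_t\varphi(x)=\operatorname{Val}\Big\{\int_0^te^{-\rho\tau}\mathsf c\,d\tau+e^{-\rho t}\varphi(X_t)\Big\},\qquad\varphi\in C(\mathbb T^d).
$$
We use two classical facts; see [7], [2, Chs. III and VIII], and [11, Sect. 3].

- **(F1)** Comparison holds for continuous periodic sub- and supersolutions of $\rho Z=\mathsf H(x,DZ)$. The unique solution is the infinite-horizon value. It satisfies $0\le\rho Z\le1$ and $Z=P_t^\rho Z$.
- **(F2)** The function $P_t^\rho\varphi(x)$ solves $\partial_tZ+\rho Z=\mathsf H(x,DZ)$. It lies below every continuous periodic supersolution with initial value $\varphi$.

## 3 The Fluid Limit, Uniformly in the Discount

The next lemma reduces the error estimate to the choice of a penalty.

**Lemma 3.1.** *Let $\psi\in C^1(\mathbb R^d)$ be nonnegative, with $\psi(0)=0$ and $\psi(e)>1/\rho$ for $|e|>\delta$. Suppose that, for both signs,*
$$
\frac1\Delta\int\min\Big\{\psi(e\pm\Delta f)-\psi(e),\frac1\rho\Big\}\,d\mu\le\pm D\psi(e)\cdot F+\eta\,(1+|D\psi(e)|) \tag{3.1}
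$$
*for all $|e|\le\delta$, $x$, $u$, and $\mu\in\mathcal D_{\theta_1}(\nu)$. Then*
$$
\mathbf d(\rho\tilde v_{\Delta,\rho},\rho V_\rho)\le C(\delta+\eta+\rho\Delta).
$$

*Proof.* Let $\theta,\theta'\in I$ satisfy $\gamma(\theta'-\theta)\ge L\delta+\eta$. Consider
$$
v_\theta(x)-V_{\theta'}(y)-\psi(x-y).
$$
If $|x-y|>\delta$, replacing $y$ by $x$ increases this expression. By periodicity it therefore has a maximum point $(\bar x,\bar y)$, and $e=\bar x-\bar y$ satisfies $|e|\le\delta$.

Put $p=D\psi(e)$. Maximality in $y$ gives $\rho V_{\theta'}(\bar y)\ge H_{\theta'}(\bar y,p)$. Maximality in $x$ and $0\le v_\theta\le1/\rho$ give
$$
v_\theta(\bar x+z)-v_\theta(\bar x)\le\min\{\psi(e+z)-\psi(e),1/\rho\}.
$$
By (2.1)–(2.3), (3.1), and (A3),
$$
\rho v_\theta(\bar x)\le H_\theta(\bar x,p)+\eta(1+|p|)\le H_{\theta'}(\bar y,p)+L\delta+\eta .
$$
Since $\psi\ge0$, it follows that $\rho(v_\theta-V_{\theta'})\le L\delta+\eta$ everywhere.

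Next maximize $V_\theta(x)-v_{\theta'}(y)-\psi(x-y)$. With the same notation, $\rho V_\theta(\bar x)\le H_\theta(\bar x,p)$ and
$$
v_{\theta'}(\bar y)-v_{\theta'}(\bar y+z)\le\min\{\psi(e-z)-\psi(e),1/\rho\}.
$$
The minus sign in (3.1) yields
$$
\rho_\Delta v_{\theta'}(\bar y)\ge H_{\theta'}(\bar y,p)-\eta(1+|p|)\ge\rho V_\theta(\bar x)-L\delta-\eta .
$$
Hence $\rho(V_\theta-v_{\theta'})\le L\delta+\eta+\rho\Delta$ everywhere. Now apply (2.3). ∎

**Theorem 3.2** (Discount-Uniform Fluid Limit). *Under Assumption 2.1,*
$$
\mathbf d(\rho\tilde v_{\Delta,\rho},\rho V_\rho)\le CE,\qquad E:=\Big(\Delta\log\frac1{\rho\Delta}\Big)^{1/2}+\Big(\frac{\Delta^{s-1}}\rho\Big)^{1/(s+1)} .
$$
*For $q=0$, the second term of $E$ is omitted.*

*Proof.* Since $\mathbf d$ is bounded, we may assume $E\le1$. Also $\rho\Delta\le CE$. It suffices to verify Lemma 3.1 with $\delta=E$ and $\eta=CE$.

*Step 1 ($1<s\le2$).* Take $\psi(e)=|e|^s/(\rho E^s)$. The gradient of $|e|^s$ is $(s-1)$-Hölder, so
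$$
\psi(e+z)-\psi(e)\le D\psi(e)\cdot z+\frac{C|z|^s}{\rho E^s}.
$$
Thus (3.1) holds with $\eta=C\Delta^{s-1}/(\rho E^s)\le CE$.

*Step 2 (an exponential penalty).* In the remaining cases, set
$$
T=\log\frac1{\rho\Delta}\ge\log2,\qquad\omega=\frac{3\Delta T}E\le3E,\qquad\psi(e)=\Delta\Big(\cosh\frac{\omega|e|}\Delta-1\Big).
$$
For $|e|>E$ we have $\psi(e)>\Delta(\cosh3T-1)\ge\Delta e^T=1/\rho$. With $t=\omega|e|/\Delta$,
$$
|D\psi(e)|=\omega\sinh t,\qquad\|D^2\psi(e)\|\le\frac{\omega^2}\Delta\cosh t .
$$
We have $\cosh(t+t')\le e^{t'}(1+\sinh t)$ for $t,t'\ge0$. Taylor's formula therefore gives
$$
\frac{\psi(e+\Delta\xi)-\psi(e)}\Delta\le D\psi(e)\cdot\xi+\omega\big(\omega+|D\psi(e)|\big)\,|\xi|^2e^{\omega|\xi|}. \tag{3.2}
$$
If $q=0$, then $f$ is bounded and (3.1) follows.

*Step 3 ($2<s<\infty$).* Put
$$
K=\frac{s-2}{6s}\,\frac E\Delta\ge C^{-1}\Delta^{-1/2}.
$$
Since $E\le1$, we have $\rho\ge\Delta^{s-1}$, and hence $T\le s\log(1/\Delta)$. It follows that
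$$
e^{\omega K}\le\Delta^{-(s-2)/2}\le CK^{s-2}.
$$
The function $t\mapsto\omega t-(s-2)\log t$ is convex and is bounded above by a constant at $t=1$ and $t=K$. Hence $t^2e^{\omega t}\le C(1+t^s)$ on $[0,K]$, and
$$
\int_{|f|\le K}|f|^2e^{\omega|f|}\,d\mu\le C .
$$
Apply (3.2) on $\{|f|\le K\}$ and the cap $1/\rho$ on its complement. The two additional errors are
$$
\frac{\mu(|f|>K)}{\rho\Delta}\le\frac{C\Delta^{s-1}}{\rho E^s}\le CE
$$
and
$$
|D\psi(e)|\int_{|f|>K}|f|\,d\mu\le\frac CK|D\psi(e)|\le CE\,|D\psi(e)|.
$$
This proves (3.1). ∎

As $\Delta\to0$, the bound vanishes whenever $\Delta^{s-1}/\rho\to0$. For $q=0$ it vanishes whenever $\Delta\log(1/\rho)\to0$.

## 4 Vanishing Discount in the Relaxed Game

We next compare two unrelated discount rates. The statement is given for general games because Section 5 applies it to an auxiliary one.

**Proposition 4.1.** *Let $\mathsf H$ be a game Hamiltonian with constant $L$, and let $\delta,\rho,\rho'\in(0,1]$. Let $Z$ solve $\rho Z=\mathsf H(x,DZ)$, and let $Z'\in C(\mathbb T^d)$ be a supersolution of*
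$$
\rho'Z'=\mathsf H(x,DZ')+(L+1)\delta|DZ'| .
$$
*Then, with $C_d$ depending only on $d$,*
$$
\rho Z\le\rho'Z'+L\delta+C_d(\rho+\rho')\delta^{-d}.
$$

*Proof.* *Step 1 (moving the initial state).* Fix $|e|\le\delta$. Suppose $\varphi$ touches $Z'(x+te)$ from below at a point with $0<t<1$. Since $Z'(x+te)$ is constant in the direction $(1,-e)$ of $(t,x)$-space, $\partial_t\varphi=e\cdot D\varphi$ there. Thus
$$
\partial_t\varphi+\rho'Z'(x+te)\ge\mathsf H(x+te,D\varphi)+L\delta|D\varphi|\ge\mathsf H(x,D\varphi)-L\delta .
$$
Adding $L\delta(1-e^{-\rho't})/\rho'$ produces a supersolution of the Cauchy problem. By (F2),
$$
P_1^{\rho'}Z'(x)\le Z'(y)+L\delta\,\frac{1-e^{-\rho'}}{\rho'}\qquad\text{for }|x-y|\le\delta. \tag{4.1}
$$

*Step 2 (one trajectory for both discounts).* Partition $\mathbb T^d$ into $n\le C_d\delta^{-d}$ cubes $Q_i$ of diameter at most $\delta$. Put
$$
z_i=\sup_{Q_i}Z=Z(x_i),\quad x_i\in\overline{Q_i},\qquad z_i'=\inf_{Q_i}Z' .
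$$
Let $\Pi$ and $\Pi'$ be the payoffs defining $P_1^\rho Z(x_i)$ and $P_1^{\rho'}Z'(x_i)$. For $\eta>0$, a single pair of action paths satisfies
$$
\Pi\ge\operatorname{Val}\Pi-\eta,\qquad\Pi'\le\operatorname{Val}\Pi'+\eta .
$$
Indeed, if $\operatorname{Val}=\sup_\beta\inf_a$, choose $\beta$ to be $\eta$-optimal for $\Pi$, and then an $\eta$-optimal reply for $\Pi'$. In the other order, choose $\alpha$ for $\Pi'$ and the reply for $\Pi$.

Let $g_i=\int_0^1\mathsf c\,d\tau\in[0,1]$ along this pair, and let $Q_{j(i)}$ contain the endpoint. By (F1) and (4.1),
$$
\begin{aligned}
z_i&\le g_i+e^{-\rho}z_{j(i)}+\eta,\\
z_i'&\ge e^{-\rho'}\big(g_i+z'_{j(i)}\big)-L\delta\,\frac{1-e^{-\rho'}}{\rho'}-\eta .
\end{aligned}\tag{4.2}
$$

*Step 3 (cycle means).* The sequence $i_0=i$, $i_{k+1}=j(i_k)$ is eventually periodic, and its preperiod and period sum to at most $n$. Let $\bar g$ be the mean of $g$ over its cycle. All partial sums of $g_{i_k}-\bar g$ have modulus at most $n$. Summation by parts gives
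$$
\Big|\sum_{k\ge0}e^{-tk}g_{i_k}-\frac{\bar g}{1-e^{-t}}\Big|\le n\qquad(t>0).
$$
Iterate (4.2) and use $1\le t/(1-e^{-t})\le1+t$. We obtain
$$
\rho z_i\le\bar g+(n+1)\rho+2\eta,\qquad\rho'z_i'\ge\bar g-(n+1)\rho'-L\delta-2\eta .
$$
Subtract and let $\eta\downarrow0$. ∎

Define the long-run value of the relaxed game by
$$
\lambda(\theta,x)=\limsup_{\rho\downarrow0}\rho V_{\rho,\theta}(x).
$$

**Theorem 4.2** (Vanishing Discount Rate). *Under Assumption 2.1,*
$$
\mathbf d(\rho V_\rho,\lambda)\le C\rho^{1/(d+1)} .
$$

*Proof.* Put $\delta=\rho^{1/(d+1)}$, and let $\gamma(\theta'-\theta)\ge(L+1)\delta$. By (A3), Proposition 4.1 applies with $\mathsf H=H_\theta$ to both pairs $(V_{\rho,\theta},V_{\rho',\theta'})$ and $(V_{\rho',\theta},V_{\rho,\theta'})$. Letting $\rho'\downarrow0$ gives
$$
\rho V_{\rho,\theta}\le\lambda(\theta',\cdot)+C\delta,\qquad\lambda(\theta,\cdot)\le\rho V_{\rho,\theta'}+C\delta .\qquad∎
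$$

**Corollary 4.3.** *Let $\tilde v^{\nu'}$ be the sampled value with any center $\nu'\in\mathcal P_r(W)$. Then*
$$
\mathbf d\big(\rho\tilde v^{\nu'}_{\Delta,\rho},\lambda\big)\le W_r(\nu,\nu')+C\big(E+\rho^{1/(d+1)}\big).
$$

*Proof.* We have $\mathcal D_\theta(\nu')\subset\mathcal D_{\theta+W_r(\nu,\nu')}(\nu)$, and the same inclusion with the centers exchanged. Changing the center therefore costs at most $W_r(\nu,\nu')$ in $\mathbf d$. Apply Theorems 3.2 and 4.2. ∎

## 5 At and Beyond the Threshold

In this section the disturbance is additive:
$$
W=\mathbb R^d,\qquad f(x,u,w)=f_0(x,u)+w,\qquad s=r>1 .
$$
Let $\bar w$ be the mean of $\nu$. The means of the laws in $\mathcal D_\theta(\nu)$ fill the ball of radius $\theta$ about $\bar w$. For either order, therefore,
$$
H_\theta=H_0+\theta|p|,\qquad H_0(x,p)=\min_u\{c(x,u)+p\cdot(f_0(x,u)+\bar w)\}.
$$

### 5.1 Dividing the Transport Budget

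A state jump $z$ with probability $\pi$ per step has transport cost $\pi|z|^r\Delta^{-r}$. A budget $b$ thus buys such jumps at rate $b\Delta^{r-1}|z|^{-r}$ per unit time. This motivates the following auxiliary equation.

For $\sigma\in(0,1]$ and $g\in C(\mathbb T^d;[0,1])$, set
$$
J_\sigma g(x)=\max_{z\in\mathbb R^d}\frac{g(x+z)-g(x)}{(|z|\vee\sigma)^r}\in[0,\sigma^{-r}].
$$
Define also
$$
K_\theta=\{(a,b)\in\mathbb R^d\times[0,\infty):|a|^r+b\le\theta^r\},\qquad N_\theta(p,t)=\max_{(a,b)\in K_\theta}(a\cdot p+bt).
$$
If $(a,b)\in K_\theta$ and $|n|=1$, then $(a+\varepsilon n,b)\in K_{\theta+\varepsilon}$ by Minkowski's inequality. In particular,
$$
N_{\theta+\varepsilon}(p,t)\ge N_\theta(p,t)+\varepsilon|p|. \tag{5.1}
$$
For $\kappa\in[0,\infty)$, consider
$$
\rho Y=H_0(x,DY)+N_\theta\big(DY,\kappa J_\sigma(\rho Y)\big),\qquad\rho Y\in C(\mathbb T^d;[0,1]). \tag{5.2}
$$
In the viscosity inequalities, only $DY$ is replaced by the gradient of a test function.

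**Lemma 5.1.** *Equation (5.2) satisfies comparison and has a unique solution $Y_{\rho,\theta}$. The solution is nondecreasing in $\theta$, $\kappa$, and $1/\sigma$, and equals $V_{\rho,\theta}$ when $\kappa=0$. For fixed $\kappa,\sigma$ and $\theta<\theta'$,*
$$
\limsup_{\rho,\rho'\downarrow0}\ \max_x\big(\rho Y_{\rho,\theta}-\rho'Y_{\rho',\theta'}\big)\le0. \tag{5.3}
$$

*Proof.* *A game with frozen continuation value.* For $g\in C(\mathbb T^d;[0,1])$, define
$$
\mathsf H^g_\theta(x,p)=\min_u\max_{(a,b)\in K_\theta,\ y\in\mathbb T^d}\frac{c(x,u)+jg(y)+p\cdot(f_0(x,u)+\bar w+a)}{1+j},
$$
where
$$
j=\kappa b\,(\operatorname{dist}(x,y)\vee\sigma)^{-r}\le\bar\jmath:=\kappa\theta_1^r\sigma^{-r}.
$$
This is a game Hamiltonian. Its constant $L'$ does not depend on $g$, because the target $y$ is an action. Let $\Phi_{\rho,\theta}g=\rho Z$, where $\rho Z=\mathsf H_\theta^g(x,DZ)$. By (F1), for every constant $M\ge0$,
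$$
g\le g'+M\quad\Longrightarrow\quad\Phi_{\rho,\theta}g\le\Phi_{\rho,\theta}g'+\frac{\bar\jmath}{1+\bar\jmath}M. \tag{5.4}
$$
Thus $\Phi_{\rho,\theta}$ is a monotone contraction of $C(\mathbb T^d;[0,1])$.

Multiplying a payoff by $1+j$ does not change the sign of its min–max. Hence $\mathsf H^g_\theta(x,p)-g(x)$ has the same sign as
$$
H_0(x,p)+N_\theta(p,\kappa J_\sigma g(x))-g(x).
$$
The solutions of (5.2) therefore correspond, through $g=\rho Y$, to the fixed points of $\Phi_{\rho,\theta}$. Subsolutions satisfy $g\le\Phi_{\rho,\theta}g$, and supersolutions satisfy the reverse inequality. Iteration gives existence and comparison. The set of available triples $(a,y,j)$ grows with $\theta$, $\kappa$, and $1/\sigma$, which gives monotonicity.

*Changing the discount.* Translating $a$ as in (5.1) shows that
$$
\mathsf H^g_{\theta'}\ge\mathsf H^g_\theta+\frac{\theta'-\theta}{1+\bar\jmath}|p| .
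$$
For all small $\delta$ and every $g$, Proposition 4.1 gives
$$
\Phi_{\rho,\theta}g\le\Phi_{\rho',\theta'}g+R,\qquad R=L'\delta+C_d(\rho+\rho')\delta^{-d}.
$$
Take $g=\rho Y_{\rho,\theta}$, $g'=\rho'Y_{\rho',\theta'}$, and $M=\max(g-g')_+$. By (5.4), $M\le(1+\bar\jmath)R$. Let $\rho,\rho'\downarrow0$, and then $\delta\downarrow0$. ∎

### 5.2 Comparison with the Sampled Recursion

**Lemma 5.2.** *Let $\Delta,\rho\to0$ with $\Delta^{r-1}/\rho\to\kappa<\infty$, and fix $\theta<\theta'$. The following hold uniformly in $x$.*

1. *For each $\eta>0$ there is $\sigma\in(0,1]$ such that $\rho\tilde v_{\Delta,\rho,\theta}\le\rho Y_{\rho,\theta'}+\eta+o(1)$.*
2. *For every $\sigma\in(0,1]$, $\rho Y_{\rho,\theta}\le\rho\tilde v_{\Delta,\rho,\theta'}+o(1)$.*

*Proof.* By truncation and translation, $\nu$ is a $W_r$-limit of compactly supported laws with mean $\bar w$. Replacing $\nu$ by such a law leaves (5.2) unchanged. By the inclusions in Corollary 4.3, the replacement uses an arbitrarily small part of the gap $\theta'-\theta$. We may therefore assume that $\nu$ has compact support.

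Put $\varepsilon=\theta'-\theta$, and fix $\delta\in(0,1]$ with $L\delta\le\varepsilon/4$. Constants in this proof may depend on $\kappa$, $\varepsilon$, and $\nu$, but not on $\sigma$ or $\delta$. The terms $o(1)$ are taken with $\sigma,\delta$ fixed.

*Step 1 (small increments).* Set
$$
k=r+2,\qquad\varrho=\min(r,2)-1,\qquad\psi(e)=\frac{|e|^k}{\rho\delta^k}.
$$
The first-order Taylor remainder of $|e|^k$ is at most $C(|e|^{k-2}|z|^2+|z|^k)$. Young's inequality gives
$$
C|e|^{k-2}\Delta^\varrho\le\tfrac\varepsilon4k|e|^{k-1}+C\Delta^{\varrho(k-1)}.
$$
Since $\varrho(k-1)>r-1$, we have $\Delta^{\varrho(k-1)}/\rho\to0$. Thus every random vector $z$ with $\mathbb E|z|^2\le C\Delta^{1+\varrho}$ satisfies, uniformly in $e$,
$$
\frac{\mathbb E\psi(e+z)-\psi(e)}\Delta\le D\psi(e)\cdot\frac{\mathbb Ez}\Delta+\frac\varepsilon4|D\psi(e)|+\frac{C\,\mathbb E|z|^k}{\rho\Delta\delta^k}+o(1). \tag{5.5}
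$$

*Step 2 (upper bound).* Write $v=v_\theta$ and $Y=Y_{\rho,\theta'}$. As in Lemma 3.1, $v(x)-Y(y)-\psi(x-y)$ has a maximum point $(\bar x,\bar y)$, and $e=\bar x-\bar y$ satisfies $|e|\le\delta$. Put $p=D\psi(e)$ and $J=J_\sigma(\rho Y)(\bar y)$.

Any $\mu\in\mathcal D_\theta(\nu)$ is the law of $\xi+\zeta$ with $\xi\sim\nu$ and $\mathbb E|\zeta|^r\le\theta^r$. Let $S=\{\Delta|\zeta|\ge\sigma\}$, and split the state increment into
$$
z=\Delta\big(f_0(\bar x,u)+\xi+\zeta1_{S^c}\big),\qquad z'=\Delta\zeta1_S .
$$
Then
$$
\mathbb E|z|^2\le C\Delta^{1+\varrho},\qquad\mathbb E|z|^k\le C(\Delta^k+\sigma^2\Delta^r).
$$
Comparing the maximum with the value at $(\bar x+z+z',\bar y+z')$ gives
$$
v(\bar x+z+z')-v(\bar x)\le\rho^{-1}J|z'|^r+\psi(e+z)-\psi(e).
$$
By Jensen's inequality, $a=\mathbb E[\zeta1_{S^c}]$ and $b=\mathbb E[|\zeta|^r1_S]$ satisfy $(a,b)\in K_\theta$. Moreover,
$$
\frac{J\,\mathbb E|z'|^r}{\rho\Delta}=\frac{\Delta^{r-1}}\rho\,bJ=\kappa bJ+o(1),
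$$
because $bJ\le\theta^r\sigma^{-r}$. These estimates are uniform in $(u,\mu)$. For either order, (2.2) and (5.5) yield
$$
\rho v(\bar x)\le H_0(\bar x,p)+N_\theta(p,\kappa J)+\tfrac\varepsilon4|p|+C\sigma^2\delta^{-k}+o(1).
$$
The supersolution inequality at $\bar y$ and (5.1) give
$$
\rho Y(\bar y)\ge H_0(\bar x,p)-L\delta(1+|p|)+N_\theta(p,\kappa J)+\varepsilon|p| .
$$
Hence $\rho(v-Y)\le L\delta+C\sigma^2\delta^{-k}+o(1)$ everywhere. Choosing first $\delta$ and then $\sigma$ proves the first assertion.

*Step 3 (lower bound).* Now write $Y=Y_{\rho,\theta}$ and $v=v_{\theta'}$, and maximize $Y(x)-v(y)-\psi(x-y)$. Define $e$ and $p$ as before. Let $h$ attain $J=J_\sigma(\rho Y)(\bar x)$, and let $(a,b)$ attain $N_\theta(p,\kappa J)$. Choose a unit vector $n$ with $n\cdot p=|p|$.

Let $\chi$ be a Bernoulli variable, independent of $\xi\sim\nu$, with mean
$$
\pi=b\Delta^r(|h|\vee\sigma)^{-r}=o(1).
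$$
The adversary plays the law of
$$
\xi+\varepsilon n+(1-\chi)a+\chi h/\Delta .
$$
Its distance from $\nu$ is at most $\varepsilon+(|a|^r+b)^{1/r}\le\theta'$, and it does not depend on $u$. The state increment is $z+\chi h$, where
$$
z=\Delta\big(f_0(\bar y,u)+\xi+\varepsilon n+(1-\chi)a\big),\qquad|z|\le C\Delta .
$$
Comparing the maximum with the value at $(\bar x+\chi h,\bar y+z+\chi h)$ gives
$$
v(\bar y+z+\chi h)-v(\bar y)\ge\chi\,[Y(\bar x+h)-Y(\bar x)]-[\psi(e-z)-\psi(e)].
$$
Take expectations and apply (5.5) to $-z$. We obtain
$$
\rho_\Delta v(\bar y)\ge H_0(\bar y,p)+a\cdot p+\kappa bJ+\big(\tfrac34\varepsilon-\pi\theta\big)|p|-o(1).
$$
Once $\pi\theta\le\varepsilon/4$, the subsolution inequality at $\bar x$ bounds the right side below by $\rho Y(\bar x)-L\delta-o(1)$. Thus $\rho(Y-v)\le L\delta+o(1)$ everywhere, and $\delta$ is arbitrarily small. ∎

### 5.3 The Limit in Every Regime

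For finite $\kappa$, define
$$
\Lambda_\kappa^\sigma(\theta,x)=\limsup_{\rho\downarrow0}\rho Y_{\rho,\theta}(x),\qquad\Lambda_\kappa=\lim_{\sigma\downarrow0}\Lambda^\sigma_\kappa .
$$
By Lemma 5.1, the second limit is monotone, $\Lambda_\kappa$ is nondecreasing in $\kappa$ and $\theta$, and $\Lambda_0=\lambda$. Define also the state-independent function
$$
\Lambda_\infty(\theta)=\sup_y\lambda(\theta,y).
$$

**Theorem 5.3** (Metastable Limit). *Let the disturbance be additive and $r>1$. If $\Delta,\rho\to0$ and $\Delta^{r-1}/\rho\to\kappa\in[0,\infty]$, then*
$$
\mathbf d(\rho\tilde v_{\Delta,\rho},\Lambda_\kappa)\to0 .
$$
*The limit is the same for both orders of optimization and depends on $\nu$ only through its mean. For $0<\kappa<\infty$,*
$$
\mathbf d(\Lambda_\kappa,\lambda)\le C\kappa^{1/(r+1)},\qquad\mathbf d(\Lambda_\kappa,\Lambda_\infty)\le C/\kappa. \tag{5.6}
$$

*Proof.* All terms $o(1)$ are uniform in $x$, which we suppress.

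*Step 1 (finite $\kappa$).* Let $\theta<\theta'$ and $\eta>0$. Combining (5.3) with Lemma 5.2 at an intermediate radius gives
$$
\begin{aligned}
\Lambda^\sigma_\kappa(\theta)&\le\rho\tilde v_{\theta'}+o(1)&&\text{for every }\sigma,\\
\rho\tilde v_\theta&\le\Lambda_\kappa^{\sigma_0}(\theta')+\eta+o(1)&&\text{for some }\sigma_0=\sigma_0(\eta,\theta,\theta').
\end{aligned}\tag{5.7}
$$
Choose $\theta<t_1<t_2<\theta'$. The first line for $(\theta,t_1)$ and the second for $(t_1,t_2)$ show that $\Lambda_\kappa(\theta)\le\Lambda_\kappa^{\sigma_0}(t_2)+\eta$. Apply the first line again for $(t_2,\theta')$. Since $\eta$ is arbitrary and $\Lambda_\kappa^{\sigma_0}\le\Lambda_\kappa$, we conclude that
$$
\Lambda_\kappa(\theta)\le\rho\tilde v_{\theta'}+o(1),\qquad\rho\tilde v_\theta\le\Lambda_\kappa(\theta')+o(1). \tag{5.8}
$$
Using (5.8) at consecutive points of a finite grid in $I$ proves convergence in $\mathbf d$. The first bound in (5.6) follows from Corollary 4.3 along $\rho=\Delta^{r-1}/\kappa$.

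*Step 2 (two discounts at one step size).* Let $v,v'$ solve (2.2) with the same $\Delta,\theta$ and with discounts $\rho,\rho'$. At a maximum point $\bar x$ of $v-v'$, equation (2.2) gives $\rho_\Delta v(\bar x)\le\rho'_\Delta v'(\bar x)$. Also $v\le v(\bar x)+1/\rho'_\Delta$ everywhere. The same argument at a minimum point completes the estimate
$$
\min\rho'_\Delta v'-\frac{\rho_\Delta}{\rho'_\Delta}\le\rho_\Delta v\le\max\rho'_\Delta v'+\frac{\rho_\Delta}{\rho'_\Delta}. \tag{5.9}
$$
Keep $\rho'$ fixed as $\Delta,\rho\to0$, apply Corollary 4.3 to $v'$, and then let $\rho'\downarrow0$. In every regime this gives
$$
\rho\tilde v_\theta\le\Lambda_\infty(\theta')+o(1)\qquad(\theta<\theta'). \tag{5.10}
$$
By (5.8), also $\Lambda_\kappa(\theta)\le\Lambda_\infty(\theta')$ for finite $\kappa$.

*Step 3 (large $\kappa$).* Let $0<\kappa<\infty$. Test (5.2) with a constant at a minimum point of $Y$, and take $(a,b)=(0,\theta^r)$. A maximum point of $Y$ lies within distance $\sqrt d$, so
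$$
1\ge\kappa\theta^rd^{-r/2}\,(\max\rho Y-\min\rho Y).
$$
Since $Y\ge V$, it follows that
$$
\Lambda_\kappa(\theta,x)\ge\Lambda_\infty(\theta)-C/\kappa\qquad\text{for all }x. \tag{5.11}
$$
This completes (5.6).

Finally, suppose $\Delta^{r-1}/\rho\to\infty$. Fix $\kappa'\in(0,\infty)$ and put $\rho'=\Delta^{r-1}/\kappa'$, so that $\rho_\Delta/\rho'_\Delta\to0$. By (5.9), (5.8), and (5.11),
$$
\rho\tilde v_{\theta'}\ge\Lambda_\infty(\theta)-C/\kappa'-o(1)\qquad(\theta<\theta').
$$
Let $\kappa'\to\infty$. Together with (5.10), this is (5.8) for $\kappa=\infty$, and convergence follows as before. ∎

## 6 Examples and Sharpness

### 6.1 A Scalar Model with an Explicit Transition

We let the control authority in the scalar model of [11] depend on the state. Represent $\mathbb T$ by $[-\frac12,\frac12]$, and take
$$
U=[-1,1],\qquad f=(1-|x|)u+w,\qquad c=2|x|,\qquad\bar w=0. \tag{6.1}
$$

**Proposition 6.1.** *For $r>1$, $\frac12<\theta<1$, and $0\le\kappa<\infty$,*
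$$
\Lambda_\kappa(\theta,x)=\begin{cases}\dfrac{\kappa\theta^r}{\kappa\theta^r+(1-\theta)^r},&|x|<1-\theta,\\[2mm]1,&|x|>1-\theta.\end{cases}
$$

*Proof.* Put $D=1-\theta$ and $m(t)=\kappa\theta^r/(\kappa\theta^r+t^r)$, so that
$$
\kappa\theta^r(1-m(t))\,t^{-r}=m(t).
$$
Fix $\sigma\le D$ and $\tau>0$ with $2\tau<\min(D,\frac12-D)$. Let $A=(1+\kappa\theta^r\sigma^{-r})/\tau$, and take $\rho$ small. The right side of (5.2) is
$$
\mathcal R=2|x|-(1-|x|)|p|+N_\theta(p,\kappa J),
$$
and $\max(\theta|p|,\theta^rt)\le N_\theta(p,t)\le\theta|p|+\theta^rt$ for $t\ge0$.

*Supersolution.* Let $\rho Y$ be
$$
g^+=\min\big\{1,\ m(D-2\tau)+\rho A|x|+\tau^{-1}(|x|-D+2\tau)_+\big\}.
$$

- Where $g^+=1$, every subgradient vanishes and $J=0$. Hence $\mathcal R\le1$.
- Where $g^+<1$ and $x\ne0$, we have $|x|<D-\tau$ and $|p|\ge A$. Hence $\mathcal R\le1-\tau A+\kappa\theta^r\sigma^{-r}=0$.
- At $x=0$, we have $J\le\max\{\rho A\sigma^{-r},(1-m(D-2\tau))(D-2\tau)^{-r}\}$. For small $\rho$ this gives $\mathcal R\le\kappa\theta^rJ\le g^+(0)$.

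*Subsolution.* Let $\rho Y$ be
$$
g^-=\max\big\{(1-\rho A)\,m(D+2\tau),\ 1-\rho A(\tfrac12-|x|)-\tau^{-1}(D+2\tau-|x|)_+\big\}.
$$

- Where $g^-$ equals the first entry, every supergradient vanishes and $|x|<D+2\tau$. A jump of length at most $D+2\tau$ reaches a point where $g^-\ge1-\rho A$. Hence $\mathcal R\ge\kappa\theta^rJ\ge g^-$.
- At the other points with $|x|<\frac12$, we have $|x|>D+\tau$ and $|p|\ge A$. Hence $\mathcal R\ge\tau A\ge1$.
- At $|x|=\frac12$, $\mathcal R\ge1$ because $\theta>\frac12$.

By Lemma 5.1, $g^-\le\rho Y_{\rho,\theta}\le g^+$. Let $\rho\downarrow0$, and then $\tau\downarrow0$. ∎

From the origin, the relaxed game reports long-run cost zero. The sampled cost is that of a system that fails permanently at rate $\Delta^{r-1}\theta^r/(1-\theta)^r$.

### 6.2 The Threshold Is Sharp

**Corollary 6.2.** *Fix $0\le q<r$ and a sequence $(\Delta,\rho)$ with $\Delta\to0$. Then $\mathbf d(\rho\tilde v_{\Delta,\rho},\rho V_\rho)\to0$ for every model satisfying Assumption 2.1 with these exponents if and only if*
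$$
\Delta^{r/q-1}/\rho\to0\quad(q>0),\qquad\Delta\log(1/\rho)\to0\quad(q=0).
$$
*For $q>0$, the exponent $1/(s+1)$ in Theorem 3.2 cannot be increased.*

*Proof.* Sufficiency is Theorem 3.2. For necessity, take $\nu=\delta_0$ and $I=[\frac34,1]$.

*Unbounded drift.* Replace $w$ in (6.1) by $\operatorname{sgn}(w)|w|^q$. This is the additive model with order $s$ and radius $\theta^q$. If the condition fails, then along a subsequence $\Delta^{s-1}/\rho\to\kappa\in(0,\infty]$, and hence $\rho\to0$. By Theorems 4.2 and 5.3 and Proposition 6.1, the sampled and relaxed limits at $x=0$ differ for all $\theta<1$ close to $1$.

For small $\kappa$, put $\varepsilon=\kappa^{1/(s+1)}$. The sampled limit at $\theta^q=1-\varepsilon$ is at least $\varepsilon/C$, while the relaxed limit vanishes for every $\theta<1$. Their Lévy distance is therefore at least $\kappa^{1/(s+1)}/C$.

*Bounded drift.* Replace $w$ in (6.1) by its projection onto $[-2,2]$. The Hamiltonian is unchanged, so $\lambda(\theta,0)=0$ for $\theta<1$. Fix $D'\in(1-\theta,\frac12)$ and set $\operatorname{sgn}0=1$. For $|x|\le D'$, let the adversary play $w=2\operatorname{sgn}x$ with probability $(\theta/2)^r$, and $w=0$ otherwise. For $|x|>D'$, let it play $w=\theta\operatorname{sgn}x$.

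Against any controller, $n=\lfloor D'/\Delta\rfloor+1$ consecutive successes force an exit from $[-D',D']$. The expected exit time is thus at most $n\Delta(2/\theta)^{rn}$. Within a bounded further time, the state enters $\{|x|\ge\frac12-2\Delta\}$ and stays there. Inserting this feedback in the Bellman equation and iterating shows that $\rho\tilde v(0)\to1$ if
$$
\liminf\Delta\log(1/\rho)>rD'\log(2/\theta).
$$
If $\Delta\log(1/\rho)\not\to0$, this holds along a subsequence for all $\theta<1$ close to $1$, with $D'$ close to $1-\theta$. ∎

### 6.3 The Vanishing Discount Rate Is Sharp

**Proposition 6.3.** *Let $d\ge1$, $r>1$, and $I=[\frac12,2]$. For each $\rho\in(0,1)$ there is an additive model with $\nu=\delta_0$, $C_f=2$, $L=8$, and $\gamma=1$ such that*
$$
\mathbf d(\rho V_\rho,\lambda)\ge C^{-1}\rho^{1/(d+1)}.
$$

*Proof.* Let $N=\lceil\rho^{-1/(d+1)}\rceil\ge2$, $h=1/(4N)$, and $\varepsilon=h/8$. Traverse the grid $\{0,h,\dots,\frac14\}^d$ by a self-avoiding lattice path that visits every vertex and ends at $0$. Let $x_0$ be its first vertex. Continue the path along the first axis to $x_*=(-\frac14,0,\dots,0)$, and call the resulting polygon $\Gamma$. With $U$ the closed unit ball, set
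$$
\phi(x)=1+(\varepsilon-\operatorname{dist}(x,\Gamma))_+,\qquad f=\phi(x)u+w,\qquad c=\min\{1,8\operatorname{dist}(x,x_*)\}.
$$
Then $H_\theta=c+(\theta-\phi)|p|$. By (F1), $V_{\rho,\theta}$ is also the value of the game
$$
\dot X=(\phi(X)-\theta)_+u+(\theta-\phi(X))_+a,\qquad|u|,|a|\le1 .
$$

At $\theta=1+\varepsilon/2$, the adversary has no effect on $\Gamma$. The controller follows $\Gamma$ to $x_*$ and stops. Hence $\lambda(1+\varepsilon/2,x_0)=0$.

At $\theta=1$, the speed is at most $\varepsilon$. Points outside the open $\varepsilon$-neighborhood of $\Gamma$ are rest points, so trajectories from $x_0$ remain in that neighborhood. The $\varepsilon$-neighborhoods of nonconsecutive lattice edges of $\Gamma$ are at distance at least $h-2\varepsilon>h/2$. A trajectory therefore advances by at most one edge in time $h/(2\varepsilon)=4$.

The cost equals $1$ on the $\varepsilon$-neighborhoods of the first $N^d$ edges, and $4(N^d-1)\ge N^d$. Thus $\rho V_{\rho,1}(x_0)\ge1-e^{-\rho N^d}$, and
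$$
\mathbf d(\rho V_\rho,\lambda)\ge\min\{\varepsilon/2,\ 1-e^{-\rho N^d}\}\ge C^{-1}\rho^{1/(d+1)}.\qquad∎
$$

## 7 Modeling Comparisons

**Remark 7.1** (The Order of the Metric). For additive disturbances, the relaxed game depends on the ball only through its mean and radius, so it is the same for every $r>1$. Theorem 5.3 shows what this reduction omits: $r$ fixes the horizon $\Delta^{1-r}$ on which the game can be used. In (6.1), beyond that horizon, the normalized relaxed value at the origin is $0$ and the sampled value tends to the largest possible cost.

**Remark 7.2** (Exceptional Radii). Convergence at every radius is false. Take $f=b(x)+u+w$ with $|u|\le1$, $c=c(x)$, and $\bar w=0$. At $\theta=1$, $\rho V$ is the Abel mean of $c$ along the flow of $b$. For Bowen's attracting heteroclinic cycle, time averages diverge when $c$ differs at the two saddles [19]. By the Hardy–Littlewood Tauberian theorem, so do the Abel means.

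**Remark 7.3** (Periodicity). Suppose a model on $\mathbb R^d$ has a compact set that is invariant for the relaxed dynamics at radius $\theta_1$. Compose its data with a periodic coordinatewise folding onto a cube containing that set. This preserves (A3) and the relaxed values on the set, so Theorem 4.2 applies there after rescaling. The sampled state can leave the set, so the sampled theorems are asserted only for periodic data.

## 8 Conclusions

The fluid approximation of sampled Wasserstein robust control holds on horizons $o(\Delta^{1-r/q})$, and on subexponential horizons for bounded drifts. Neither range can be enlarged. The relaxed value approaches its long-run limit at the optimal rate $\rho^{1/(d+1)}$. For additive disturbances, one family $\Lambda_\kappa$ describes all joint limits of step and discount.

In general we obtain $\Lambda_\kappa$ as an iterated limit of (5.2), and we do not have a closed equation for it. The critical limit for nonadditive drifts and the case of degenerate disturbances are not settled here.
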